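# Associated classical orthogonal polynomial transforms: linear cost after precomputation, and sharp conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n\times n$ matrix that converts an expansion in orthonormal associated Jacobi, Laguerre or Hermite polynomials to the parent orthonormal family. The classical parameters and the integer order of association are arbitrary but fixed. A closed formula for the entries leads to an approximation with $2$-norm error at most $\epsilon$ that can be applied in $O(n\log(1/\epsilon))$ exact arithmetic operations, after a quasi-linear precomputation. This removes a factor $\log n$ from the cost of the quadratic eigenvalue method of Klippenstein and Slevinsky, supplies an error bound, and covers the families for which that method was found to be too ill-conditioned. We also determine the order of growth of the condition number of each of these matrices. For the first associated Legendre problem in the standard normalization, the known bound $O(\log^2 n)$ is replaced by an asymptotic equality of order $\log n$.

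## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R$ with infinite support and finite moments. Its orthonormal polynomials satisfy

$$xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1},\qquad p_0=1,\quad p_{-1}=0,\tag{1}$$

with $a_j>0$ for $j\ge1$. For an integer $c\ge1$, replacing $a_j,b_j$ by $a_{j+c},b_{j+c}$ defines the associated polynomials $p_j(x;c)$. They are orthonormal for a probability measure $\mu_c$. The connection problem asks for the upper-triangular matrix $U$ in

$$p_m(x;c)=\sum_{\ell=0}^mU_{\ell,m}\,p_\ell(x).$$

We write $U_n$ for its leading $n\times n$ section and $\|\cdot\|$ for the $2$-norm. Table 1 lists the classical measures $d\mu=w\,dx$ on their supports $D$, together with data used in the proofs.

**Table 1.** Classical data. Here $\alpha,\beta>-1$, and $C_0\ge1$ is chosen so that $D_j$ contains the zeros of $p_{j+1}$.

| | Jacobi | Laguerre | Hermite |
|---|---|---|---|
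| $D$ | $[-1,1]$ | $[0,\infty)$ | $\mathbb R$ |
| $w$, up to a constant | $(1-x)^\alpha(1+x)^\beta$ | $x^\alpha e^{-x}$ | $e^{-x^2}$ |
| $a_j$ | $\frac12+O(1/j)$ | $\sqrt{j(j+\alpha)}$ | $\sqrt{j/2}$ |
| $\Lambda_j$ | $1$ | $C_0(j+1)$ | $C_0(j+1)$ |
| $D_j$ | $[-1,1]$ | $[0,\Lambda_j]$ | $[-\sqrt{\Lambda_j},\sqrt{\Lambda_j}]$ |
| base points | $\pm1$ | $0$ | $0$ |
| $d(\zeta)$ | $\min_\pm\lvert\zeta\pm1\rvert$ | $\lvert\zeta\rvert$ | $\lvert\zeta\rvert^2$ |
| contour $\Gamma$, left to right | upper unit semicircle | ray of argument $\frac\pi8$ | rays of arguments $\frac{7\pi}8,\frac\pi8$ |

Askey and Wimp [2] and Wimp [22] found the weights and the fourth-order differential equations of the associated classical polynomials. Lewanowicz [13] expressed their connection coefficients through hypergeometric sums.

The closest work is that of Klippenstein and Slevinsky [12]. Their Theorem 1.1 recasts the fourth-order equation as a quadratic eigenvalue problem, and the columns of the connection matrix form one of its two families of eigenvectors. Linearization and divide-and-conquer then give a matrix-vector product in $O(n\log^2n\log(1/\epsilon))$ operations, or $O(n\log n\log(1/\epsilon))$ with the fast multipole method. There $\epsilon$ is a tolerance for intermediate Cauchy matrices, and the final error is not bounded. The linearization also couples the two families of eigenvectors. Their experiments show that this makes it too ill-conditioned for the Hermite, Laguerre and high-parameter Jacobi problems.

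We use a different characterization of $U$, which involves no second family and holds for every $\mu$. Recall the functions of the second kind [20],

$$q_j(z)=\int\frac{p_j(x)}{z-x}\,d\mu(x),\qquad z\notin\mathbb R.$$

They satisfy (1) for $j\ge1$, and $a_1q_1=(z-b_0)q_0-1$. Consequently

$$a_j(p_jq_{j-1}-q_jp_{j-1})=1,\qquad p_m(\cdot\,;c)=a_c(p_{m+c}q_{c-1}-q_{m+c}p_{c-1}).\tag{2}$$

Orthogonality gives, for polynomials $f$,

$$f(z)q_N(z)=\int\frac{f(x)p_N(x)}{z-x}\,d\mu(x)\qquad\text{if }\deg f\le N.\tag{3}$$

**Theorem 1.1.** *Let $\mu$ have infinite support and finite moments, let $c\ge1$, and let $0\le\ell\le m$. With $R=p_{c-1}p_\ell p_{m+c}$,*

$$U_{\ell,m}=a_c\iint\frac{R(x)-R(t)}{x-t}\,d\mu(x)\,d\mu(t).\tag{4}$$

*Proof.* Put $N=m+c$ and $P=p_{c-1}p_\ell$. By (2),

$$U_{\ell,m}=a_c\iint\frac{p_N(x)p_\ell(x)p_{c-1}(t)-p_N(t)P(x)}{x-t}\,d\mu(x)\,d\mu(t).$$

The numerator equals

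$$R(x)-R(t)+p_N(x)p_\ell(x)\,[p_{c-1}(t)-p_{c-1}(x)]+p_N(t)\,[P(t)-P(x)].$$

After division by $x-t$, each of the last two terms is $p_N$ in one variable times a polynomial of degree at most $\ell+c-2<N$ in that variable. Both integrate to zero. ∎

For sufficiently regular densities, the double integral in (4) pairs $R$ with the Hilbert transform of $\mu$, a fact familiar from free probability [21].

Several fast algorithms bear on this problem. Alpert and Rokhlin [1] and Keiner [11] obtain linear cost for conversions between classical ultraspherical families. For general recurrences, Bostan, Salvy and Schost [4] convert exactly through the monomials in $O(n\log^2n)$ operations, and Tygert [19] performs analysis and synthesis in $O(n\log n)$ operations at fixed precision. The Toeplitz product of Hasegawa and Torii [10] costs $O(n\log n)$ and is relevant when $c=1$ and $D=[-1,1]$.

Gutleb, Olver and Slevinsky [8] reach linear cost when the ratio of the two weights is rational or is replaced by a uniform rational approximation. Here that ratio is generally not rational, and it or its reciprocal may be unbounded (Lemma 4.1). Gumerov, Rigg and Slevinsky [7] treat general ratios in $O(n^2)$ operations, and in quasi-linear time under a hierarchical rank assumption.

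Our main result is the following.

**Theorem 1.2.** *Fix a measure from Table 1 and an integer $c\ge1$. For all $n\ge2$ and $0<\epsilon\le\frac12$ there is an upper-triangular matrix $\widehat U$ with $\|U_n-\widehat U\|\le\epsilon$ and the following properties.*

1. *It is stored in $O(n\log(1/\epsilon))$ numbers. A product with $\widehat U$ or $\widehat U^\top$ takes $O(n\log(1/\epsilon))$ operations, as does a linear solve when $\widehat U$ is invertible.*
2. *It is constructed with $O(n\log(1/\epsilon)\log^2(n/\epsilon))$ operations and $O(\log^2(n/\epsilon))$ evaluations of $\exp$, $w$ and $q_0$.*

*Operations, including square roots, are exact. The implied constants depend only on $\alpha,\beta,c$.*

The function $q_0$ is a Gauss hypergeometric, incomplete gamma or error function, up to elementary factors.

The other theorem of Klippenstein and Slevinsky [12, Theorem 5.1] bounds the condition number of the first associated Legendre problem by $O(\log^2n)$, and their computations suggest $O(\log n)$. Theorem 5.1 below proves that $\log n$ is the exact order. Theorem 4.2 finds the exact order for the orthonormal problem in every classical family and for every $c$.

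From now on $\mu$ is classical. The letter $C$ denotes positive constants depending only on $\alpha,\beta,c$, and $\asymp$ means equality up to such constants. The standard facts (A1)–(A3) are collected in Appendix A.

## 2 A contour integral for the connection coefficients

The Hilbert transform of $\mu$ need not be $\mu$-integrable, so we regularize (4). For $0<\delta\le1$ and $\ell\le m$, define

$$U^\delta_{\ell,m}=-2a_c\operatorname{Re}\int_\Gamma p_{c-1}(\zeta)\,p_\ell(\zeta)\,q_{m+c}(\zeta)\,w(z)\,dz,\qquad\zeta=z+\mathrm i\delta,\tag{5}$$

where $w$ is continued analytically into the upper half-plane. Uniformly in $\delta$,

$$\int_\Gamma|p_{c-1}(\zeta)w(z)|\,|dz|\le C.\tag{6}$$

Let $\chi$ be the least of $1$, $\alpha+1$ and $\beta+1$, omitting parameters that do not occur.

**Lemma 2.1.** *For $n\ge2$ and $\ell\le m<n$, we have $|U_{\ell,m}-U^\delta_{\ell,m}|\le n^C\delta^{\chi/2}$.*

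*Proof.* By (3), $\Phi=p_{c-1}p_\ell q_{m+c}$ is the Stieltjes transform of $R\,d\mu$. Hence $\Phi(z+\mathrm i\delta)$ is analytic and bounded for $\operatorname{Im}z\ge0$. The singularities of $w$ are integrable, and $w$ decays exponentially in the sectors between $D$ and the rays. We may therefore deform $\Gamma$ to $D$. Symmetrizing in $x$ and $t$ gives

$$U^\delta_{\ell,m}=a_c\iint\frac{[R(x)-R(t)](x-t)}{(x-t)^2+\delta^2}\,d\mu(x)\,d\mu(t).$$

By Theorem 1.1,

$$U_{\ell,m}-U^\delta_{\ell,m}=a_c\iint\frac{R(x)-R(t)}{x-t}\,\frac{\delta^2}{(x-t)^2+\delta^2}\,d\mu(x)\,d\mu(t).$$

The region $|x-t|\ge\sqrt\delta$ contributes at most $2a_c\sqrt\delta\,\|R\|_{L^1(\mu)}$. By (1), $\|R\|_{L^1(\mu)}\le\|p_{c-1}p_\ell\|_{L^2(\mu)}\le n^C$.

On the remaining region, (A3) and the mean value theorem bound the integrand by

$$n^C\left[(2+|x|)^c\,\Omega(x)+(2+|t|)^c\,\Omega(t)\right].$$

Moreover, $\mu([x-\sqrt\delta,x+\sqrt\delta])\le C\delta^{\chi/2}e^{-|x|/2}$ for $x\in D$. Since $(2+|x|)^ce^{-|x|/2}\Omega(x)$ is $\mu$-integrable, this region contributes at most $n^C\delta^{\chi/2}$. ∎

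We discretize (5) by the trapezoidal rule, as is commonly done for matrix functions [9].

**Lemma 2.2.** *For $n\ge2$ and $0<\eta\le\frac12$, there are $r=O(\log^2(n/\eta))$ explicit nodes $\zeta_j$ and weights $\omega_j$ such that*

$$\Big|U_{\ell,m}-\operatorname{Re}\sum_{j=1}^r\omega_j\,p_\ell(\zeta_j)\,q_{m+c}(\zeta_j)\Big|\le\eta\qquad(\ell\le m<n).$$

*Proof.* Choose $\delta$ so that the bound in Lemma 2.1 equals $\eta/2$. Parametrize the semicircle by $z=\tanh(s/2+\mathrm i\pi/4)$ and a ray of argument $\phi$ by $z=e^{s+\mathrm i\phi}$, with $s\in\mathbb R$.

For $|\operatorname{Im}s|\le\pi/16$, the point $z$ stays in the upper half-plane, so $|p_\ell(\zeta)q_{m+c}(\zeta)|\le1/\delta$ by (3). The rays also stay in sectors where $w$ decays exponentially. The integrand in the variable $s$ is therefore analytic and $O(\delta^{-1}e^{-\chi|\operatorname{Re}s|})$ in this strip.

By [18, Theorem 5.1], the trapezoidal rule with step $h\le1$ has error $O(\delta^{-1}e^{-\pi^2/(8h)})$. Discarding the nodes with $|s|>S$ adds $O(\delta^{-1}e^{-\chi S})$. It suffices to take $1/h$ and $S$ of order $\log(n/\eta)$. ∎

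## 3 Fast transforms with nested bases

We approximate $U_n$ by an $\mathcal H^2$-matrix whose ranks grow with the level. This format and the use of variable order are standard for integral operators [3, 16]. The work lies in finding suitable bases and in proving block estimates that do not depend on $n$.

### 3.1 Two estimates for the recurrence

For $\zeta\in\Gamma+\mathrm i\delta$ with $0<\delta\le1$, the shapes of the contours give

$$\min\{1,d(\zeta)\}\le C\operatorname{Im}\zeta.\tag{7}$$

The first estimate uses the polynomial argument of Demko, Moss and Smith [5].

**Lemma 3.1.** *For such $\zeta$, and for $\ell\le N\le M$,*

$$|p_\ell(\zeta)q_N(\zeta)|\le\frac3{\operatorname{Im}\zeta}\exp\Big(-\frac{N-\ell}C\min\big\{1,\sqrt{d(\zeta)/\Lambda_M}\big\}\Big).$$

*Proof.* Let $T$ be a polynomial of degree at most $N-\ell$ with $|T|\le1$ on $D_M$. Gauss quadrature with $N+1$ nodes gives $\|Tp_\ell\|_{L^2(\mu)}\le1$. By (3), $|T(\zeta)p_\ell(\zeta)q_N(\zeta)|\le1/\operatorname{Im}\zeta$.

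Map $D_M$ affinely onto $[-1,1]$, and write the image of $\zeta$ as $\cos(\phi+\mathrm iy)$ with $y\ge0$. Take $T=1$ or the mapped Chebyshev polynomial of degree $N-\ell$. The better choice gives

$$|T(\zeta)|\ge\max\{1,\sinh((N-\ell)y)\}\ge\tfrac13e^{(N-\ell)y}.$$

It remains to check that $\sinh^2y\ge d(\zeta)/(C\Lambda_M)$.

1. For Jacobi, $|\zeta|\ge1$, so $2\sinh^2y=|\zeta|^2-1+|\zeta^2-1|\ge d(\zeta)$.
2. For Laguerre, $\cosh y=(|\zeta|+|\Lambda_M-\zeta|)/\Lambda_M\ge1+(1-\cos\frac\pi8)|\zeta|/\Lambda_M$.
3. For Hermite, $\sinh y\ge\operatorname{Im}\zeta/\sqrt{\Lambda_M}\ge\sin(\frac\pi8)|\zeta|/\sqrt{\Lambda_M}$. ∎

Near a base point this decay is slow, but there the solutions of (1) are close to a small fixed space. For an integer $K\ge1$, let $\mathcal E_K$ be spanned by the real sequences

$$\big(\partial_z^\lambda p_j(x_0)\big)_{j\ge0},\qquad\big(\partial_z^\lambda p_{j-1}(x_0;1)\big)_{j\ge0},$$

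where $0\le\lambda<2K$ and $x_0$ runs over the base points. Then $\dim\mathcal E_K\le8K$.

**Lemma 3.2.** *Let $I=\{s,\dots,s+L-1\}$ with $s\ge0$ and $L\ge2$. Let $u$ be the restriction to $I$ of a sequence satisfying (1) for $j\ge1$ at $x=\zeta\in\mathbb C$. Then*

$$\operatorname{dist}(u,\mathcal E_K|_I)\le L^C\Big(\frac{C\,d(\zeta)L^2}{K^2\Lambda_{s+L}}\Big)^K\|u\|.$$

*Proof.* Let $x_0$ be a base point nearest to $\zeta$, and put $\rho=K^2\Lambda_{s+L}/L^2$. Let $\Delta$ be the closed disc about $x_0$ of radius $\rho$, or of radius $\sqrt\rho$ in the Hermite case. The numbers $\tau_j=\sqrt{\rho/\Lambda_j}$ are nonincreasing and satisfy

$$\sum_{j\in I}\tau_j\le3K,\qquad\frac{2+\tau_{s+1}}{\tau_{s+L}}\le3L.\tag{8}$$

Let $y(z)=(y_j(z))_{j\in I}$ solve (1) at $x=z$, with $y_s=u_s$ and $y_{s+1}=u_{s+1}$. Its entries are polynomials in $z$, and $y(\zeta)=u$. We claim that

$$\|y(z)\|\le L^Ce^{CK}\|u\|\qquad(z\in\Delta).\tag{9}$$

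For Hermite, this follows from (8) and $|y_{j+1}|\le C\tau_j|y_j|+|y_{j-1}|$.

For the other two families, put $v_j=y_j/p_j(x_0)$. Subtracting the recurrence at $x_0$ gives

$$v_{j+1}-v_j=\frac{a_jp_{j-1}(x_0)}{a_{j+1}p_{j+1}(x_0)}(v_j-v_{j-1})+\frac{(z-x_0)p_j(x_0)}{a_{j+1}p_{j+1}(x_0)}v_j.$$

By (A1) and (A2), the two coefficients have moduli at most $1+C/j$ and $C\tau_j^2$. Hence $E_j=\tau_j|v_j|+|v_j-v_{j-1}|$ satisfies

$$E_{j+1}\le(1+\tau_j)(1+C\tau_j+C/j)E_j.$$

Since $\sum_{s<j<s+L}1/j\le1+\log L$, we obtain $E_j\le L^Ce^{CK}E_{s+1}$ for $s<j<s+L$. Now use $|v_j|\le E_j/\tau_{s+L}$ and the second inequality in (8). By (A2), any two values of $|p_j(x_0)|$ on $I$ have ratio at most $L^C$. This proves (9).

The solutions $p_j(z)$ and $p_{j-1}(z;1)$ have a nonzero Casoratian that does not depend on $z$. Thus $y(z)$ is a combination of them with polynomial coefficients. Its Taylor polynomial of degree $2K-1$ at $x_0$ therefore takes values in $\mathcal E_K|_I$.

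If $d(\zeta)\le\rho/4$, Cauchy's estimates and (9) bound the Taylor remainder at $\zeta$ by $2(d(\zeta)/\rho)^KL^Ce^{CK}\|u\|$. If $d(\zeta)>\rho/4$, the assertion is trivial for $C\ge4$. ∎

### 3.2 Compression of separated blocks

Let $k\ge1$ be an integer, and let $B\ge A\ge2$ be integer constants to be chosen. Put

$$k_\nu=k+\nu,\qquad L_\nu=2^\nu Ak,\qquad K_\nu=Bk_\nu.$$

If $n\le L_0$, we store a single dense block. Otherwise we enlarge $n$ by a factor less than two so that $n=L_\nu$ for some $\nu$, and take a leading section at the end.

Repeated bisection of $\{0,\dots,n-1\}$ gives a tree whose intervals of level $\nu$ have length $L_\nu$. The leaves have level $0$. Two intervals $I,I'$ of the same level, with $I'$ to the right of $I$, form a *separated pair* if they are not adjacent but their parents are. The upper triangle is partitioned by the separated blocks $I\times I'$ and the blocks of equal or adjacent leaves. The separated blocks of one level lie on two block diagonals.

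Define spaces $\mathcal V_I$ recursively. For a leaf, let $\mathcal V_I=\mathbb C^I$. For an interval of level $\nu\ge1$ with children $I_1,I_2$, let $\mathcal V_I$ be the orthogonal projection of $\mathcal E_{K_\nu}|_I$ into $\mathcal V_{I_1}\oplus\mathcal V_{I_2}$. Make the same definitions on the shifted intervals $I+c$. The spaces have dimension at most $8K_\nu$, and their orthogonal projectors $\Pi_I$ are real.

Projecting a best approximation from $\mathcal E_{K_\nu}|_I$ and applying Pythagoras' theorem gives

$$\operatorname{dist}(u,\mathcal V_I)^2\le\operatorname{dist}(u,\mathcal E_{K_\nu}|_I)^2+\sum_{j=1}^2\operatorname{dist}(u|_{I_j},\mathcal V_{I_j})^2.\tag{10}$$

**Lemma 3.3.** *There are $A$ and $B$, depending only on $\alpha,\beta,c$, with the following property. For every separated pair of level $\nu$ and every $\zeta\in\Gamma+\mathrm i\delta$ with $0<\delta\le1$, the matrix $X=(p_\ell(\zeta)q_{m+c}(\zeta))_{\ell\in I,\,m\in I'}$ satisfies*

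$$\|X-\Pi_IX\Pi_{I'+c}\|\le e^{-k_\nu}.$$

*Proof.* Let $s=\min I$, $L=L_\nu$ and $\Lambda=\Lambda_{s+4L+c}$. On the block, $m-\ell\ge L$ and $m<s+4L$. Note that $Ak_\nu\le L\le Ae^{k_\nu}$. Put

$$\theta=\frac{d(\zeta)L^2}{A^2k_\nu^2\Lambda}.$$

Suppose first that $\theta\ge1$. Then $d(\zeta)\ge L^{-2}$, so $1/\operatorname{Im}\zeta\le CL^2$ by (7). Lemma 3.1 gives

$$\|X\|\le CL^3e^{-Ak_\nu/C}\le CA^3e^{(3-A/C)k_\nu}.$$

Fix $A$ so large that this is at most $\frac12e^{-k_\nu}$ for all $k_\nu\ge1$. The assertion follows in this case.

Suppose now that $\theta<1$. Write $X=uv^\top$, where $u$ and $v$ are restrictions of solutions of (1) to $I$ and $I'+c$. Lemma 3.1 gives $\|u\|\|v\|\le3L/\operatorname{Im}\zeta$.

Consider a descendant of either interval at level $\nu-g$, where $g\ge0$. If its first index is $s'$ and its length is $L'=2^{-g}L$, then $\Lambda_{s'+L'}\ge2^{-g}\Lambda/C$. Also $k_\nu\le(1+g)k_{\nu-g}$. With $K=K_{\nu-g}$, the fraction in Lemma 3.2 is therefore at most

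$$C\theta(A/B)^2(1+g)^22^{-g}\le\theta e^{-1-g/2},$$

provided $B$ is large. Its $K$th power is at most $\theta e^{-Bk_\nu/2}$.

Iterating (10), we find that the relative distances of $u$ from $\mathcal V_I$ and of $v$ from $\mathcal V_{I'+c}$ are at most $\sqrt\nu\,L^C\theta e^{-Bk_\nu/2}$. By (7), $\theta\le L^2\min\{1,d(\zeta)\}\le CL^2\operatorname{Im}\zeta$, which cancels the factor $1/\operatorname{Im}\zeta$. Hence

$$\|X-\Pi_IX\Pi_{I'+c}\|\le L^Ce^{-Bk_\nu/2}\le A^Ce^{(C-B/2)k_\nu}.$$

This is at most $e^{-k_\nu}$ for large $B$. ∎

### 3.3 The algorithm

*Proof of Theorem 1.2.* Let $\mathcal P$ be the linear map that replaces each separated block $Y$ by $\Pi_IY\Pi_{I'+c}$ and leaves the other entries unchanged.

*Error.* Insert Lemma 3.3 into (5), use (6), and let $\delta\to0$ by Lemma 2.1. Each separated block of $U_n-\mathcal PU_n$ of level $\nu$ then has norm at most $Ce^{-k-\nu}$. Summing over two block diagonals per level gives

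$$\|U_n-\mathcal PU_n\|\le Ce^{-k}.$$

Choose $k=O(\log(1/\epsilon))$ so that this is at most $\epsilon/2$. Let $U'$ be the upper-triangular matrix supplied by Lemma 2.2 with $\eta=\epsilon/(2n)$, and set $\widehat U=\mathcal PU'$. Since $\mathcal P$ does not increase the Frobenius norm, $\|U_n-\widehat U\|\le\epsilon$.

*Storage.* Let the columns of $Q_I$ be a real orthonormal basis of $\mathcal V_I$, with $Q_I$ the identity on a leaf. By nestedness, $Q_I=\operatorname{diag}(Q_{I_1},Q_{I_2})G_I$ for a transfer matrix $G_I$. We store the transfer matrices of both trees, the dense leaf blocks, and the coupling matrices

$$S_{I,I'}=Q_I^\top\,U'|_{I\times I'}\,Q_{I'+c}.$$

Their total size is of order

$$\sum_{\nu\ge0}\frac n{L_\nu}K_\nu^2=O\Big(\frac nk\sum_{\nu\ge0}2^{-\nu}(k+\nu)^2\Big)=O(nk).$$

*Products.* Given $x$, compute the vectors $\hat x_I=Q_{I+c}^\top x|_I$ from the leaves upward. Multiply them by the coupling matrices, accumulate the results downward through the transfer matrices, and add the dense contributions. Each stored matrix is used at most once, so the cost is $O(nk)$.

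*Solves.* Traverse the tree depth first, visiting right children first. On entering $I$, every $\hat x_{I'}$ coupled to $I$ is already known, so the downward step for $I$ can be performed. At a leaf, subtract the known contributions and solve with the diagonal block. On leaving $I$, form $\hat x_I$. The cost is again $O(nk)$. Transposes are treated by exchanging the roles of rows and columns.

*Construction.* The largest space $\mathcal E_{K_\nu}$ has $O(k+\log n)$ spanning sequences, obtained by differentiating (1). Carry their coordinates up the trees, at cost $O(nk)$ each. At an interval of level $\nu$, orthonormalizing the children's stacked coordinates of the sequences spanning $\mathcal E_{K_\nu}$ produces $G_I$. This takes $O(K_\nu^3)$ operations per interval and $O(nk^2)$ in total.

For each of the $r$ quadrature nodes, generate $p_\ell(\zeta_j)$ and $q_{m+c}(\zeta_j)$ by recurrence, starting from $1$ and $q_0(\zeta_j)$. Carry these two vectors up the trees and add their rank-one contributions to the coupling matrices and dense blocks. This costs $O(nk)$ per node. The total is $O(nk(r+k+\log n))$, as claimed. ∎

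The transfer matrices have orthonormal columns, and every other stored matrix has norm at most $\|U_{2n}\|+\epsilon$. Thus the final representation contains no factor much larger than the connection matrix itself.

## 4 On the condition of the orthonormal connection problems

As in [8], the Gram matrix links the singular values to the ratio of the two weights. At a finite endpoint $x_0$ of $D$, let $\gamma\in\{\alpha,\beta\}$ be the exponent of $w$. For $0<h\le\frac12$, put

$$\varphi_\gamma(h)=\begin{cases}1,&\gamma>0,\\ \log(1/h),&\gamma=0,\\ h^\gamma,&-1<\gamma<0.\end{cases}$$

The formula for $\mu_c$ in the next lemma is classical [2, 20, 22]. We derive it together with the estimates that we need.

**Lemma 4.1.** *We have $d\mu_c=d\mu/F$, where $F(x)=a_c^2|q_{c-1}(x+\mathrm i0)|^2$ is positive and continuous in the interior of $D$. Near a finite endpoint, $F(x)\asymp\varphi_\gamma(|x-x_0|)^2$. As $|x|\to\infty$ in $D$, $F(x)\asymp|x|^{-2c}$.*

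*Proof.* The measure $\mu_c$ is determinate by Carleman's criterion, is supported in $D$, and has Stieltjes transform $q_c/(a_cq_{c-1})$; see [20]. In the interior of $D$, each $q_j$ has continuous boundary values with imaginary part $-\pi wp_j$. By (2), these satisfy

$$\operatorname{Im}(q_c\overline{q_{c-1}})=-\pi w/a_c.$$

Hence $q_{c-1}$ does not vanish there, and Stieltjes inversion gives the density $w/F$.

By (3), $p_jq_j$ is the Stieltjes transform of the probability density $p_j^2w$, and $p_j(x_0)\ne0$. We use the endpoint behaviour of Cauchy integrals [14, §29]. As $z\to x_0$, such a transform is asymptotic to a nonzero multiple of $(z-x_0)^\gamma$ if $\gamma<0$, and of $\log(z-x_0)$ if $\gamma=0$. If $\gamma>0$, it tends to $\int p_j^2(t)(x_0-t)^{-1}d\mu(t)\ne0$. This proves the endpoint estimate. It also shows that $q_c/q_{c-1}$ is bounded near $x_0$, so $\mu_c$ has no atom there.

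Finally,

$$x\,p_{c-1}(x)\,q_{c-1}(x+\mathrm i0)=1+\int\frac{t\,p_{c-1}^2(t)\,w(t)}{x+\mathrm i0-t}\,dt.$$

The integral tends to zero as $|x|\to\infty$. On $|t-x|>1$ this follows by dominated convergence, and on $|t-x|\le1$ the numerator and its derivative tend uniformly to zero. Therefore $|q_{c-1}(x+\mathrm i0)|\asymp|x|^{-c}$. ∎

**Theorem 4.2.** *Fix $\alpha,\beta>-1$ and an integer $c\ge1$. For $n\ge2$, the norms of $U_n$ and $U_n^{-1}$ have the following exact orders. The order of $\kappa_2(U_n)$ is their product.*

| Family | $\lVert U_n\rVert\asymp$ | $\lVert U_n^{-1}\rVert\asymp$ |
|---|---|---|
| Jacobi, $\min\{\alpha,\beta\}>0$ | $1$ | $1$ |
| Jacobi, $\min\{\alpha,\beta\}=0$ | $\log n$ | $1$ |
| Jacobi, $\min\{\alpha,\beta\}<0$ | $n^{-2\min\{\alpha,\beta\}}$ | $1$ |
| Laguerre, $\alpha>0$ | $1$ | $n^c$ |
| Laguerre, $\alpha=0$ | $\log n$ | $n^c$ |
| Laguerre, $\alpha<0$ | $n^{-\alpha}$ | $n^c$ |
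| Hermite | $1$ | $n^{c/2}$ |

*Proof.* For $f=\sum_{m<n}v_mp_m(\cdot\,;c)$ with $v\in\mathbb R^n$,

$$\|v\|^2=\int\frac{f^2}F\,d\mu,\qquad\|U_nv\|^2=\int f^2\,d\mu.\tag{11}$$

*The inverse.* Lemma 4.1 gives $1/F\le C(1+x^2)^c$ on $D$. Apply Gauss quadrature with $n+c$ nodes to $f^2(1+x^2)^c$. The nodes are $O(a_n)$, so (11) gives $\|U_n^{-1}\|\le Ca_n^c$. Comparing leading coefficients shows that the last diagonal entry of $U_n^{-1}$ is

$$\frac{a_na_{n+1}\cdots a_{n+c-1}}{a_1a_2\cdots a_c}\asymp a_n^c.$$

This proves the last column.

*Upper bound for $\|U_n\|$.* For Hermite, $F$ is bounded and $U_{0,0}=1$, so $\|U_n\|\asymp1$.

Let $h_n=n^{-2}$ for Jacobi and $h_n=n^{-1}$ for Laguerre. The zeros of $p_j$ all lie on one side of an endpoint $x_0$. Factoring $p_j$ and using (A2), we get

$$|p_j(x)|\le|p_j(x_0)|\exp\Big(h_n\Big|\frac{p_j'(x_0)}{p_j(x_0)}\Big|\Big)\le C|p_j(x_0)|\qquad(j<n,\ |x-x_0|\le h_n).$$

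Also by (A2), $\sum_{j<n}p_j(x_0)^2\asymp h_n^{-\gamma-1}$. The Cauchy–Schwarz inequality now gives, for $0<\eta\le1$,

$$\int_{|x-x_0|\le\eta h_n}f^2\,d\mu\le C\eta^{\gamma+1}\int f^2\,d\mu.$$

Fix $\eta$ so small that these neighbourhoods together carry at most half of $\int f^2d\mu$. Outside them, $F\le C\max_\gamma\varphi_\gamma(h_n)^2$, the maximum being over the endpoint exponents. By (11), $\|U_n\|\le C\max_\gamma\varphi_\gamma(h_n)$.

*Lower bound for $\|U_n\|$.* The first identity in (2) telescopes, and the second then gives

$$p_m(x_0;c)=a_c\,p_{c-1}(x_0)\,p_{m+c}(x_0)\sum_{j=c}^{m+c}\frac1{a_jp_{j-1}(x_0)p_j(x_0)}.$$

The terms of the sum have one sign. Their moduli are of order $j^{-2\gamma-1}$ for Jacobi and $j^{-\gamma-1}$ for Laguerre. Thus

$$|p_m(x_0;c)|\asymp\varphi_\gamma(h_n)\,|p_m(x_0)|\qquad(n/2\le m<n).$$

These indices carry at least a fixed fraction of $\sum_{m<n}p_m(x_0)^2$. Since $U_n^\top$ maps $(p_\ell(x_0))_{\ell<n}$ to $(p_m(x_0;c))_{m<n}$, we obtain $\|U_n\|\ge\varphi_\gamma(h_n)/C$ at each endpoint. ∎

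**Corollary 4.3.** *In the setting of Theorem 1.2, and after precomputation, a matrix within $\epsilon$ of $U_n^{-1}$ can be applied in $O(n\log(1/\epsilon))$ operations for Jacobi polynomials, and in $O(n\log(n/\epsilon))$ operations for Laguerre and Hermite polynomials.*

*Proof.* Apply Theorem 1.2 with a tolerance $\epsilon'$ that is comparable to, and at most, $\epsilon/(2\|U_n^{-1}\|^2)$. Since $\|U_n^{-1}\|\ge1$, a Neumann series shows that $\widehat U$ is invertible and $\|\widehat U^{-1}-U_n^{-1}\|\le2\epsilon'\|U_n^{-1}\|^2\le\epsilon$. Theorem 4.2 gives the cost. ∎

## 5 On the condition of the Legendre problem in the standard normalization

The bound of [12, Theorem 5.1] concerns $\alpha=\beta=0$ and $c=1$ without orthonormalization, so it needs a separate argument. The matrix in [12, §5] has entries

$$V_{\ell,m}=\frac{2(2\ell+1)}{(m-\ell+1)(m+\ell+2)}=\frac2{m-\ell+1}-\frac2{m+\ell+2}\tag{12}$$

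when $\ell\le m$ and $\ell+m$ is even, and zeros elsewhere. Let $V_n$ be its leading $n\times n$ section.

**Theorem 5.1.** *We have $\|V_n\|=\log n+O(1)$. The least singular value of $V_n$ is nonincreasing in $n$, with a limit $\sigma_\infty\in[\frac12,1]$. In particular,*

$$\kappa_2(V_n)\sim\sigma_\infty^{-1}\log n\qquad(n\to\infty).$$

*Proof.* By (12), $V_n$ is nonnegative, with row and column sums at most

$$\sum_{0\le2j<n}\frac2{2j+1}=\log n+O(1).$$

This bounds $\|V_n\|$ from above. The subtracted terms in (12) sum to at most $2$ in each column. Testing against the constant unit vector therefore gives

$$\|V_n\|\ge\sum_{0\le2j<n}\Big(1-\frac{2j}n\Big)\frac2{2j+1}-2=\log n-O(1).$$

Next, $V+V^\top=\operatorname{diag}(V)+M$, where $M_{\ell,m}=0$ if $\ell+m$ is odd, and otherwise

$$M_{\ell,m}=2\int_0^1\big(t^{|\ell-m|}-t^{\ell+m+1}\big)\,dt.$$

The identity

$$t^{|\ell-m|}-t^{\ell+m+1}=(1-t)\,t^\ell t^m+(1-t^2)\sum_{j=1}^{\min\{\ell,m\}}t^{\ell-j}t^{m-j}$$

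exhibits the integrand as a positive semidefinite kernel. Its restrictions to the even and to the odd indices are positive semidefinite, and hence so is $M$. Since $V_{\ell,\ell}=(2\ell+1)/(\ell+1)\ge1$, we get $x^\top V_nx\ge\frac12\|x\|^2$ for real $x$. The least singular value is thus at least $\frac12$.

By triangularity, $V_n^{-1}$ is a section of $V_{n+1}^{-1}$, which gives monotonicity. Finally, $V_1=(1)$. ∎

The computations in [12, Table 2] suggest that $\sigma_\infty\approx0.99234$. We do not determine this constant.

## 6 Conclusions

The formula (4) replaces the quadratic eigenvalue problem by an integral of resolvent entries of the parent Jacobi matrix. For every classical family and every fixed order of association, it gives a transform with a proved error bound whose cost per application is linear in $n$. The underlying condition numbers grow at most algebraically, at the rates in Theorem 4.2.

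There are three limitations. The operation counts assume exact arithmetic, and we give neither a rounding error analysis of the construction nor an implementation. The constants have not been optimized. The target basis is the parent family, whereas [12] also allows other classical targets; reaching those from our result requires one further classical transform.

## Appendix A. Classical estimates

**(A1)** In all three families, $a_{j+1}/a_j=1+O(1/j)$. We have $a_j\asymp\Lambda_j$ for Jacobi and Laguerre, and $a_j^2\asymp\Lambda_j$ for Hermite. Since $b_j=2j+\alpha+1$ for Laguerre and $b_j=0$ for Hermite, Gershgorin's theorem [6] provides the constant $C_0$ in Table 1.

**(A2)** Let $x_0$ be a finite endpoint with exponent $\gamma$. There is a constant $C_1>0$ such that, for Jacobi polynomials,

$$|p_j(x_0)|=C_1j^{\gamma+1/2}\big(1+O(1/j)\big),\qquad\Big|\frac{p_j'(x_0)}{p_j(x_0)}\Big|=\frac{j(j+\alpha+\beta+1)}{2(\gamma+1)},$$

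and for Laguerre polynomials,

$$|p_j(x_0)|=C_1j^{\gamma/2}\big(1+O(1/j)\big),\qquad\Big|\frac{p_j'(x_0)}{p_j(x_0)}\Big|=\frac j{\gamma+1}.$$

These follow from the norms, endpoint values and derivative formulas in [15, §§18.3, 18.6, 18.9].

**(A3)** Let $\Omega(x)$ be $1$, $e^x$ or $e^{x^2}$ for Jacobi, Laguerre or Hermite polynomials, respectively. Then

$$|p_j(x)|+|p_j'(x)|\le C(j+1)^C\,\Omega(x)^{1/2}\qquad(x\in D).$$

For $p_j$, see [17, Theorem 7.32.1] and [15, §18.14(i)]; negative Laguerre parameters are covered by $L_j^{(\alpha)}=L_j^{(\alpha+1)}-L_{j-1}^{(\alpha+1)}$. The bound for $p_j'$ follows because the derivatives are again classical.
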